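# Two-point identification and minimax rates in the single risk copula proportional hazards model

Claude

*Autonomous unpublished manuscript*

## Abstract

The single risk model of Lo and Wilke (2022) combines a proportional hazards model for one risk, an unspecified distribution for the other, and a one-parameter Archimedean copula. We show that the dependence parameter is not identifiable, contrary to their Proposition 2, and we determine how much can be recovered. For the Clayton copula and any covariate distribution, two degrees of dependence can generate the same data. Three cannot, provided the covariates have an effect.

The remaining results concern a binary covariate with non-zero effect, finite follow-up, and cause-specific hazards bounded away from zero and infinity. Here the largest identified set has exactly two points for every smooth, ordered family that satisfies a curvature condition, including the Clayton, Frank and Ali–Mikhail–Haq families. For these families, the better of two reported estimates of the dependence parameter and the survival function converges uniformly at rate $n^{-1/4}$, and no list of fixed length does better. The regression coefficient is identifiable, but its minimax rate is $n^{-1/3}$ for one estimate and $n^{-5/12}$ for two or more. We also obtain the minimax rates for every integer degree of smoothness of the hazards. None of them is $n^{-1/2}$.

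## 1 Introduction

In a competing risks study each unit has a latent duration of interest $T$ and a latent duration $C$ to any other exit. Given covariates $Z=z$, their survival functions are $S(t|z)$ and $R(c|z)$. Besides $Z$, the data record only $X=\min\{T,C\}$ and $\delta=1\{T<C\}$. They therefore do not reveal $S$ unless the model is restricted (Tsiatis, 1975).

We first describe our question and then review the literature. Lo and Wilke (2022, henceforth LW) propose a very light set of restrictions. The margin $S$ follows a semiparametric proportional hazards (PH) model with coefficient $\beta$, the copula is Archimedean with unknown parameter $\theta$, and $R$ is arbitrary. They state that one binary covariate identifies the model, and they suggest a $\sqrt n$-consistent estimator. We show that these restrictions do not identify $\theta$, and we find the strongest conclusion that can take the place of identifiability.

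The literature offers three main routes to identification. The first exploits covariates, either through regression models for both risks (Heckman and Honoré, 1989; Abbring and van den Berg, 2003) or through exclusion restrictions (Hiabu et al., 2025; Akhmedov, 2026). Tedesco (2026) identifies an entire Archimedean generator from one covariate that is excluded from $S$.

The second route takes the copula as known. The copula-graphic estimator (CGE) then recovers both margins (Zheng and Klein, 1995; Rivest and Wells, 2001).

The third route estimates the copula and restricts both margins. Czado and Van Keilegom (2023) and Jimenez and Laverny (2026) use parametric margins. Deresa and Van Keilegom (2024) allow a Cox model for $T$ when the model for $C$ is parametric.

The single risk approach needs no model for $R$. Wang (2023) introduced it for an exponential margin, and LW extended it. The semiparametric claim is also announced in the journal version (Lo and Wilke, 2024); our comments on assumptions and proofs refer to the preprint. The counterexamples we know of concern other models. Those of Wang (2012) and Jimenez and Laverny (2026) have no covariates. That of Tedesco (2026) pairs a Gumbel generator, which LW exclude, with a generator outside the Gumbel family.

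Several of our ideas have precedents elsewhere. The rate $n^{-1/4}$ is familiar from parametric models with singular information (Sargan, 1983; Rotnitzky et al., 2000). Failure of $\sqrt n$ estimation is known in mixed proportional hazards models with an unknown frailty distribution (Hahn, 1994; Ishwaran, 1996; Ridder and Woutersen, 2003). Judging a short list of estimates by its best entry is borrowed from list-decodable learning (Charikar et al., 2017).

Our contributions are as follows. Items (ii)–(iv) assume a smooth, ordered copula family, a binary covariate with non-zero effect, finite follow-up, and hazards bounded above and below.

(i) We give a closed form counterexample to Proposition 2 of LW. We prove that a Clayton identified set has at most two points whenever the covariates have an effect.

(ii) For every family, any two parameter values can be observationally equivalent. A curvature condition excludes a third value. Without that condition, an identified set can be any closed subset of an interval with at least two points.

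(iii) Under the curvature condition, we obtain matching upper and lower bounds for estimating $\theta$, $S$ and $\beta$ with a list of any fixed length.

(iv) For a single estimate of $\beta$, an estimator that fixes $\theta$ arbitrarily and uses only durations near zero is minimax rate optimal. In the worst case, the reliance on $t\to0$ that LW set out to remove is therefore unavoidable.

Section 2 describes the model, Section 3 treats identifiability and Section 4 treats estimation. All proofs are in Supplementary Material S.I.

## 2 The model

### 2.1 Competing risks

Let $h_z$ and $c_z$ be the cause-specific hazards of $T$ and $C$ given $Z=z$. Put
$$A_z(t)=\int_0^t h_z,\qquad B_z(t)=\int_0^t c_z,\qquad H_z=A_z+B_z .$$
The overall survival function is $\pi(t|z)=e^{-H_z(t)}>0$, and the two sub-densities are $\pi h_z$ and $\pi c_z$. Given the law of $Z$, the hazards and the observable law $P$ determine each other.

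We write $f[\theta_0,\theta_1]$ and $f[\theta_0,\theta_1,\theta_2]$ for divided differences in $\theta$. Nodes may repeat, so that $f[\theta_0,\theta_0]=\partial_\theta f(\theta_0)$. The symbol $\lesssim$ denotes inequality up to a constant, and $\asymp$ denotes it in both directions.

### 2.2 Copula model

For an Archimedean generator $\phi_\theta$, the joint survival function is
$$\Pr(T>t,C>c\,|\,z)=\phi_\theta\big(\phi_\theta^{-1}[S(t|z)]+\phi_\theta^{-1}[R(c|z)]\big).\tag{1}$$
It is convenient to work on the scale of cumulative hazards. Define
$$\Psi_\theta(x)=\phi_\theta^{-1}(e^{-x}),\qquad g_\theta(x)=\log\Psi_\theta'(x).$$

**Assumption 1.** $\Theta$ is a compact interval with non-empty interior. (i) $\Psi_\theta(x)$ is $C^\infty$ on $\Theta\times[0,\infty)$, with $\Psi'_\theta>0$ and the normalisation $\Psi_\theta'(0)=1$. (ii) $\partial_\theta g_\theta'(x)>0$ everywhere.

These are smooth versions of the finite slope and ordering conditions in Assumption 1(i) and (iv) of LW. Two numbers attached to the generator will control the identified set:
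$$a(\theta)=g_\theta'(0),\qquad \sigma(\theta)=g_\theta''(0)-\tfrac12 g_\theta'(0)^2 .$$
The second is the Schwarzian derivative of $\Psi_\theta$ at zero. Since $a'(\theta)>0$, we may regard $\sigma$ as a function of $a$.

**Assumption 2 (Curvature).** $d^2\sigma/da^2\neq0$ everywhere on $\Theta$.

**Lemma 1.** *Assumptions 1 and 2 hold for the Clayton family with $\Theta\subset[-1,\infty)$, the Frank family with $\Theta\subset\mathbb R$, and the Ali–Mikhail–Haq family with $\Theta\subset[-1,1)$.*

Given the observable hazards and $\theta$, the formula of Rivest and Wells (2001) determines the latent cumulative hazards $\Lambda_\theta=-\log S$ and $\Lambda^C_\theta=-\log R$:
$$\Psi_\theta(\Lambda_\theta(t|z))=\int_0^t\Psi_\theta'(H_z)\,dA_z,\qquad \Psi_\theta(\Lambda^C_\theta(t|z))=\int_0^t\Psi_\theta'(H_z)\,dB_z.\tag{2}$$
The two integrals add up to $\Psi_\theta(H_z)$, so (2) can always be solved. Differentiating (1) in each argument at $t=c$ shows that the solutions reproduce $h_z$ and $c_z$. With $\lambda_\theta=\partial_t\Lambda_\theta$ and $\Lambda_\theta(0|z)=0$, the first equation is equivalent to
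$$\lambda_\theta(t|z)=h_z(t)\exp\{g_\theta(H_z(t))-g_\theta(\Lambda_\theta(t|z))\}.\tag{3}$$
Because $R$ is unrestricted, this gives a way to construct models. Choose $H_z$ and a latent cumulative hazard, define $h_z$ by (3), and check that $c_z=H_z'-h_z$ is non-negative.

### 2.3 Marginal survival model

**Assumption 3 (PH model).** $S(t|z)=\exp\{-\bar\Lambda(t)e^{z'\beta}\}$, where $\bar\Lambda$ is the integral of an unknown positive baseline hazard, and $\pi(t|z)<S(t|z)$ for $t>0$.

The *identified set* $\mathcal I(P)$ consists of those $\theta\in\Theta$ for which $\Lambda_\theta$ has the PH form throughout the observation period. By (3), $\Lambda_\theta(t|z)/A_z(t)\to1$ as $t\to0$. Hence every $\theta\in\mathcal I(P)$ gives the same hazard ratio $\lim_{t\to0}A_z(t)/A_{\tilde z}(t)$ between two covariate values, as LW observe.

For general copula families and for estimation we use the following class.

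**Definition 1.** Let $Z\in\{0,1\}$ with fixed $\Pr(Z=1)\in(0,1)$, and let follow-up end at $t=1$. For an integer $s\ge0$ and $K>1$, the class $\mathcal M_s(K)$ consists of all models $(P,\theta,\beta)$ with $\theta\in\Theta$ such that, on $[0,1]$:

1. the hazards $h_0,h_1,c_0,c_1$ take values in $[1/K,K]$;
2. their weak derivatives up to order $s$ are bounded by $K$;
3. $\Lambda_\theta(t|1)=e^\beta\Lambda_\theta(t|0)$, with $1/K\le|\beta|\le K$.

For $s=0$ the hazards are merely measurable. Beyond $t=1$ the margins can be continued to proper distributions, with $S$ of PH form.

## 3 Identifiability

### 3.1 Clayton copula

In this subsection follow-up is unlimited and the covariates are arbitrary. The Clayton family has $g_\theta(x)=\theta x$.

**Proposition 1.** *Consider the Clayton family.*

*(i) Let $0\le\theta_0<\theta_1$, and let $\beta$ and the covariate distribution be arbitrary. There are proper survival functions $R_0,R_1$ such that the two models $(\theta_j,S_j,R_j)$, $j=0,1$, with*
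$$S_j(t|z)=\exp\Big\{-e^{z'\beta}\int_0^te^{\theta_ju}\,du\Big\},$$
*satisfy Assumption 3 and generate the same law of $(X,\delta,Z)$.*

*(ii) If Assumption 3 holds and $e^{z'\beta}$ takes at least two values, then $\mathcal I(P)$ has at most two points.*

The case $\theta_0=0$, $\theta_1=1$ can be checked by hand. Write $\rho=e^{z'\beta}$.

| Copula | $S(t\mid z)$ | $R(t\mid z)$ |
|---|---|---|
| Independence | $e^{-\rho t}$ | $\exp\{-t-\rho(e^t-1-t)\}$ |
| Clayton, $\theta=1$ | $\exp\{-\rho(e^t-1)\}$ | $[1+(e^t-1)\exp\{\rho(e^t-1)\}]^{-1}$ |

Both rows give $H_z(t)=t+\rho(e^t-1)$ and $h_z(t)=\rho$. Both satisfy Assumptions 1 and 3 of LW, so their Proposition 2 fails, even with continuous and unbounded covariates.

The gap is in the second step of their proof. That step chooses a time at which one candidate baseline takes a given value, and then holds the survival probability at that time fixed while $\theta$ varies. The other candidate has its own baseline, which need not take the same value there.

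The margins in part (i) are Gompertz. LW note that this family violates their sufficient condition for parametric identifiability. Part (i) shows that it is in fact not identifiable.

### 3.2 General Archimedean families

**Proposition 2.** *Let Assumption 1 hold.*

*(i) For any $\theta_0\ne\theta_1$ in $\Theta$, any $s$ and all large $K$, some model in $\mathcal M_s(K)$ has $\{\theta_0,\theta_1\}\subset\mathcal I(P)$.*

*(ii) For every model in $\mathcal M_0(K)$, the points $(a(\theta),\sigma(\theta))$ with $\theta\in\mathcal I(P)$ lie on a straight line. Under Assumption 2, $\mathcal I(P)$ therefore has at most two points.*

*(iii) Let $E\subset\Theta=[-1/2,0]$ be closed and contain at least two points. Let $P$ have the constant hazards $h_z=e^z$ and $c_z=1$. There is a family satisfying Assumption 1 for which $\mathcal I(P)=E$.*

By part (i), no choice of a smooth, ordered family restores identifiability on these classes. By part (iii), smoothness and ordering alone put no bound on the size of the identified set.

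## 4 Estimation

Since two values of $\theta$ may fit the data exactly, we allow an estimator to report a list. For a target $\nu$, a list length $L$ and a random sample of size $n$, define the minimax risk
$$\mathcal R_n^L(\nu)=\inf_{\hat\nu_1,\dots,\hat\nu_L}\ \sup_{\mathcal M_s(K)}\ E\min_{j\le L}|\hat\nu_j-\nu| .$$
The case $L=1$ is ordinary estimation. The targets are $\theta$, $\beta$, and $S(t|z)$ at fixed $t\in(0,1]$ and $z\in\{0,1\}$. Propositions 3 and 5 together establish the orders in Table 1.

**Table 1.** Order of $\mathcal R_n^L$ under Assumptions 1 and 2, for large $K$.

| Target | $L=1$ | Any fixed $L\ge2$ |
|---|---|---|
| $\theta$ and $S(t\mid z)$ | $1$ | $n^{-1/4}$ |
| $\beta$ | $n^{-(s+1)/(2s+3)}$ | $n^{-(4s+5)/(8s+12)}$ |
| $\beta$ when $s=0$ | $n^{-1/3}$ | $n^{-5/12}$ |

### 4.1 Lower bounds

**Proposition 3.** *Let Assumption 1 hold and fix $s$. There is a $K_0$ such that, for every $K\ge K_0$, every fixed $L$ and all large $n$, each risk $\mathcal R_n^L$ is at least a positive constant times its entry in Table 1. The bounds for $L=1$ hold even if $\theta$ is known to be one of two given values.*

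For the Clayton family, the end of follow-up is not the cause of these bounds. Moreover, the $n^{-1/4}$ barrier is already present in the most familiar special case of the model.

**Proposition 4.** *Consider the Clayton family.*

*(i) Suppose $\Theta$ has a positive interior point. Proposition 3 remains true if follow-up is unlimited and the models are also required to have proper margins and to satisfy Assumption 3 on $(0,\infty)$.*

*(ii) Suppose $0\in\Theta$. Take any model in $\mathcal M_0(K)$ with independent risks in which $C$ does not depend on $Z$. For all $\theta\in\Theta$ near zero there is a model in $\mathcal M_0(2K)$ with parameter $\theta$ against which every level $\alpha$ test of independence has power at most $\alpha+O(\sqrt n\,\theta^2)$.*

LW (Supplement S.V.2) recommend using the Cox model when independence is not rejected. In the setting of part (ii), any such pretest can miss dependence of order $o(n^{-1/4})$.

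### 4.2 A three-step list estimator

**Step 1: CGE.** Let $\hat\pi(t|z)$ and $\hat F_z(t)$ be the empirical versions of $\pi(t|z)$ and $F_z(t)=\Pr(X\le t,\delta=1|z)$. For an empty group put $\hat\pi=1$ and $\hat F_z=0$. With $\hat H_z=\min\{-\log\hat\pi,2K\}$, define
$$\hat\Lambda_\theta(t|z)=\Psi_\theta^{-1}\Big(\min\Big\{\int_{[0,t]}\Psi_\theta'(\hat H_z)e^{\hat H_z}\,d\hat F_z,\ \Psi_\theta(2K)\Big\}\Big).$$

**Step 2: Dependence parameter.** We measure the departure from proportionality by the function
$$D(\theta)=\Lambda_\theta(\cdot|1)\,\Lambda_\theta(1|0)-\Lambda_\theta(\cdot|0)\,\Lambda_\theta(1|1)$$
on $[0,1]$, in the supremum norm. The zeros of $D$ form $\mathcal I(P)$. Let $\hat D$ be the plug-in version.

Let $\hat\theta_1$ minimise $\|\hat D(\theta)\|$ over $\Theta$. Let $\hat\theta_2$ minimise it over $\{\theta\in\Theta:|\theta-\hat\theta_1|\ge n^{-1/4}\}$, with $\hat\theta_2=\hat\theta_1$ if this set is empty. Put $\hat S_j=\exp(-\hat\Lambda_{\hat\theta_j})$.

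**Step 3: Regression coefficient.** We fit a local polynomial to the hazard ratio near zero. For $p(u)=(1,u,\dots,u^s)^\top$ and a bandwidth $b\le1$, let
$$\hat J_\theta=\frac1b\int_0^bp(t/b)p(t/b)^\top d\hat\Lambda_\theta(t|0),\qquad \hat N_\theta=\frac1b\int_0^bp(t/b)\,d\hat\Lambda_\theta(t|1).$$
Project the first coordinate of $\hat J_\theta^{-1}\hat N_\theta$ onto $[e^{-K},e^K]$ and call its logarithm $\hat\beta_b(\theta)$. If $\hat J_\theta$ is singular, put $\hat\beta_b(\theta)=0$.

### 4.3 Large sample properties

The key fact is that $D$ has at most two zeros counted with multiplicity, in a way that is uniform over the class.

**Lemma 2.** *Under Assumptions 1 and 2 there is a $\gamma>0$ such that*
$$\|D[\theta_0,\theta_1]\|+\|D[\theta_0,\theta_1,\theta_2]\|\ge\gamma$$
*for all $(P,\theta_0,\beta)\in\mathcal M_0(K)$ and all $\theta_1,\theta_2\in\Theta$.*

**Proposition 5.** *Let Assumption 1 hold and let $\theta_0$ be the true parameter. Parts (i) and (ii) hold uniformly over $\mathcal M_s(K)$.*

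*(i) For any fixed $\theta\in\Theta$ and $b=n^{-1/(2s+3)}$,*
$$E|\hat\beta_b(\theta)-\beta|\lesssim n^{-(s+1)/(2s+3)}.$$

*(ii) Under Assumption 2,*
$$E\min_{j=1,2}\Big\{|\hat\theta_j-\theta_0|+\sup_{t\le1,\,z}|\hat S_j(t|z)-S(t|z)|\Big\}\lesssim n^{-1/4},$$
*and for $b=n^{-1/(4s+6)}$,*
$$E\min_{j=1,2}|\hat\beta_b(\hat\theta_j)-\beta|\lesssim n^{-(4s+5)/(8s+12)}.$$

*(iii) At a fixed model in $\mathcal M_0(K)$ with $\limsup_{t\to0}|B_1(t)-B_0(t)|/t^2=\infty$, we have $\mathcal I(P)=\{\theta_0\}$ and $E|\hat\theta_1-\theta_0|=O(n^{-1/2})$.*

Part (iii) describes a case in which the conclusion of LW about $\theta$ survives. It applies, for example, when the hazards of the other risk are continuous at zero and $c_1(0)\ne c_0(0)$.

## 5 Summary and Conclusion

A PH model for one risk does not identify the degree of dependence when the other risk is unrestricted. On the classes $\mathcal M_s(K)$, and for the Clayton, Frank and Ali–Mikhail–Haq families, it leaves at most two candidates. A second estimate restores uniform consistency for $\theta$ and $S$ and improves the rate for $\beta$. Further estimates do not improve any rate.

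The rates are worst case rates, and individual models can be easier. Our upper bounds require a binary covariate, hazards bounded away from zero and infinity, and knowledge of $K$ and $s$. As in LW, families whose generator has infinite slope at zero, such as the Gumbel family, are not covered.

---

# SUPPLEMENTARY MATERIAL

## S.I: Proofs

Throughout, $r=s+1$ and $\kappa(\theta)=g_\theta''(0)$.

**Proof of Lemma 1.** Assumption 1(i) is clear from the formulas for $\Psi'_\theta$ below.

*Clayton.* Here $\Psi_\theta'(x)=e^{\theta x}$. Hence $\partial_\theta g'_\theta=1$, $a=\theta$ and $\sigma=-a^2/2$.

*Ali–Mikhail–Haq.* Here $\Psi_\theta'(x)=(1-\theta+\theta e^{-x})^{-1}$. Hence $\partial_\theta g_\theta'(x)=e^{-x}\Psi_\theta'(x)^2>0$, $a=\theta$, $\kappa=\theta^2-\theta$ and $\sigma=a^2/2-a$.

*Frank.* Let $w(u)=u/(1-e^{-u})$ and $y(u)=w(u)-u=u/(e^u-1)$. Then
$$\Psi'_\theta(x)=y(\theta e^{-x})/y(\theta),\qquad g_\theta'(x)=w(\theta e^{-x})-1 .$$
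Since $1/y(u)=\int_0^1e^{ux}dx$, we have $y'<0$. Since $1/w(u)=\int_0^1e^{-ux}dx$, the function $m=w'/w$ is the mean of the density proportional to $e^{-ux}$ on $[0,1]$, and $-m'$ is its variance. Thus $m>0$ and $m'<0$. In particular $w'>0$, which gives Assumption 1(ii).

Evaluate these functions at $\theta$. We have $a=w-1$ and $\kappa=-\theta w'=-w(1-y)$, so $\sigma=w^2/2-\theta w-1/2$. It follows that $d\sigma/da=y-1/m$, whose derivative in $\theta$ is $y'+m'/m^2<0$. $\square$

**Proof of Proposition 1.** (i) Fix $z$, and write $\rho=e^{z'\beta}$ and $G(\theta)=\rho(e^{\theta t}-1)$. The latent cumulative hazard proposed for parameter $\theta$ is $G[0,\theta]$. In both models take
$$H_z(t)=t+G[\theta_0,\theta_1].$$
By (3), the cause-specific hazard of $T$ is
$$h_z^\theta=\rho\exp\{\theta t+G(\theta)-\theta H_z\}=\rho\exp\{\theta\,(G[0,\theta]-G[\theta_0,\theta_1])\}.$$
The first expression gives $(\log h_z^\theta)[\theta_0,\theta_1]=0$, so the two models have the same observable hazards.

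It remains to check that the models are valid. As $G$ is convex, the second expression gives $h_z^\theta\le\rho$ for $0\le\theta\le\theta_1$. Also
$$H_z'=1+\rho\,(\theta e^{\theta t})[\theta_0,\theta_1]\ge1+\rho .$$
Hence $c_z\ge1$, which implies $\pi<S_j$ for $t>0$. Finally $\Psi_\theta'\ge1$, so (2) gives $\Psi_\theta(\Lambda_\theta^C(t|z))\ge t$, and $R_j$ is proper.

(ii) Suppose $\mathcal I(P)$ contains three distinct points, one of them the true parameter. Label as $0$ and $1$ two covariate values with hazard ratio $\rho\ne1$. This ratio is the same at the three points, by Section 2.3. At each of them, (3) gives, for almost every $t$,
$$(\rho-1)\,\theta\Lambda_\theta(t|0)=\log\frac{h_1(t)}{\rho h_0(t)}+\theta\,(H_1(t)-H_0(t)).$$
Thus the second divided difference of $\theta\Lambda_\theta(t|0)$ vanishes, and by continuity it does so for every $t$. At the three points we can write $\theta\Lambda_\theta(t|0)=u(t)+\theta w(t)$, where $u$ and $w$ are continuous and vanish at zero. With $d=H_0-w$, equation (3) becomes
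$$\lambda_\theta(t|0)=h_0(t)\,e^{-u(t)}e^{\theta d(t)}.$$

Differentiate the vanishing divided difference in $t$. It follows that $\theta e^{\theta d(t)}$ has zero second divided difference for almost every $t$. Its second derivative in $\theta$ is $d(2+\theta d)e^{\theta d}$, which must therefore vanish somewhere between the nodes. For small $t$ we have $|\theta d(t)|<2$ there, so $d=0$ near $t=0$.

Consequently $\lambda_\theta(t|0)$, and hence $\Lambda_\theta(t|0)$, is the same at the three points for small $t$. This gives $\Lambda_\theta(t|0)=w(t)=H_0(t)$, which contradicts $\pi<S$. $\square$

The remaining proofs rest on two auxiliary lemmas. The first drives the upper bounds and the second drives the lower bounds.

**Lemma S1.** *Let Assumption 1 hold and $(P,\theta_0,\beta)\in\mathcal M_0(K)$. Let $\theta_1,\theta_2\in\Theta$, where the three nodes need not be distinct.*

*(i) If $D[\theta_0,\theta_1]=0$, then $B_1(t)-B_0(t)=O(t^2)$.*

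*(ii) If also $D[\theta_0,\theta_1,\theta_2]=0$, then $\sigma$, as a function of $a$, has zero second divided difference at $a(\theta_0),a(\theta_1),a(\theta_2)$.*

**Proof.** Since $D(\theta_0)=0$, the hypotheses say that $D$ vanishes at the nodes, counted with multiplicity. There are two nodes in (i) and three in (ii). This property is preserved by multiplication by smooth functions and by smooth changes of parameter. We may therefore assume $a(\theta)=\theta$.

*Step 1: an exact identity.* Put
$$Q_z(\theta,t)=g_\theta(H_z(t))-g_\theta(\Lambda_\theta(t|z)),\qquad Q=Q_1-Q_0.$$
By (2), $Q$ and its $\theta$-derivatives are jointly continuous and vanish at $t=0$.

Let $\varrho(\theta)=\Lambda_\theta(1|1)/\Lambda_\theta(1|0)$. For every $t$, the function $\Lambda_\theta(t|1)-\varrho(\theta)\Lambda_\theta(t|0)$ vanishes at the nodes. Differentiating in $t$, so does $\lambda_\theta(t|1)-\varrho(\theta)\lambda_\theta(t|0)$ for almost every $t$. The same then holds for the logarithm of the ratio of its two terms. By (3), this logarithm is
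$$\log\{h_1(t)/h_0(t)\}+Q(\theta,t)-\log\varrho(\theta).$$
The first term is free of $\theta$ and the last is free of $t$. Hence the divided differences of $Q$ of positive order at the nodes are constant in $t$. Letting $t\to0$ shows that, for all $t$,
$$Q[\theta_0,\theta_1]=0,\quad\text{and in case (ii) also}\quad Q[\theta_0,\theta_1,\theta_2]=0.\tag{4}$$

*Step 2: expansion at zero.* In this step each remainder bound also holds for the first two $\theta$-derivatives, by Assumption 1(i). Let $V_z(t)=\int_0^tB_z\,dA_z$. Taylor's formula gives $\Psi'_\theta(x)=1+\theta x+O(x^2)$ and $\Psi_\theta^{-1}(x)=x-\theta x^2/2+O(x^3)$. Since $A_z$ and $B_z$ are $O(t)$, equation (2) yields
$$\Psi_\theta(\Lambda_\theta)=A_z+\theta(A_z^2/2+V_z)+O(t^3),\qquad \Lambda_\theta=A_z+\theta V_z+O(t^3).$$
Substituting in $g_\theta(x)=\theta x+\kappa(\theta)x^2/2+O(x^3)$ gives
$$Q_z=\theta B_z-\theta^2V_z+\kappa(\theta)\,(A_zB_z+B_z^2/2)+O(t^3).\tag{5}$$
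Thus $Q[\theta_0,\theta_1]=B_1-B_0+O(t^2)$, and (4) proves (i).

*Step 3: the second difference.* Let $\rho=e^\beta$. By (3) at $\theta_0$, we have $h_1=\rho h_0+O(t)$. Together with (i), this gives
$$V_1=\rho V_0+O(t^3),\qquad A_1B_1=\rho A_0B_0+O(t^3),\qquad B_1^2=B_0^2+O(t^3).$$
Let $\mu=\kappa[\theta_0,\theta_1,\theta_2]$. From (4) and (5),
$$(\rho-1)(\mu A_0B_0-V_0)=O(t^3).$$
The bounds on the hazards give $A_0\asymp t$ and $V_0\asymp t^2$. Since $\rho\neq1$, it follows that $\mu\ne0$ and $A_0B_0/V_0=1/\mu+O(t)$. Therefore, almost everywhere,
$$\frac{V_0'}{V_0}=\frac{A_0'}{A_0}\cdot\frac{A_0B_0}{V_0}=\frac{A_0'}{\mu A_0}+O(1).$$
Integration gives $V_0\asymp A_0^{1/\mu}$ as $t\to0$, which forces $\mu=1/2$. Hence $\sigma[\theta_0,\theta_1,\theta_2]=\mu-1/2=0$. $\square$

**Lemma S2.** *Let Assumption 1 hold, and fix $s$ and $\theta_0\le\theta_1$ in $\Theta$. Let $\mathcal T=\{\theta_0,\theta_1\}$ if $\theta_0<\theta_1$, and let $\mathcal T$ be a sufficiently small neighbourhood of $\theta_0$ otherwise. There are constants $K_0,M,\varepsilon>0$ and a function $v$, positive on $(0,1]$, with the following property.*

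*For all small $\eta\ge0$ and each $\theta\in\mathcal T$, there is a model in $\mathcal M_s(K_0)$ with parameter $\theta$ and with coefficient and latent cumulative hazard*
$$\beta_\theta=1+\eta(\theta-\theta_0),\qquad \Lambda^\theta(t|z)=e^{z\beta_\theta}\{t+\varepsilon(\theta-\theta_0)v(t)\}.\tag{6}$$
*For given $\eta$ these models share the same $H_z$. Uniformly in $\eta$, $\theta$ and $t$, their cause-specific hazards satisfy*
$$|\log h_z^\theta(t)-\log h_z^{\theta_0}(t)|\lesssim|\theta-\theta_0|\,\eta\,1\{t\le M\eta^{1/r}\}+(\theta-\theta_0)^2\,1\{\theta_0=\theta_1\}.\tag{7}$$

**Proof.** *Step 1: construction.* Let $\Gamma(x)=g_\theta(x)[\theta_0,\theta_1]$. Then $\Gamma(0)=0$, and $\Gamma'>0$ by Assumption 1(ii). Extend $g_\theta$ smoothly a little to the left of zero, so that $\Gamma^{-1}$ is smooth on an open interval containing $\Gamma([0,\infty))$.

Let $v(t)=(e^{kt}-1-kt)/k$, with $k\ge1$ to be chosen. Let $\chi$ be smooth and non-decreasing, with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. Put $\ell=M\eta^{1/r}$ and define
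$$U_z(\theta,t)=\log\{1+\varepsilon(\theta-\theta_0)v'(t)\}+g_\theta(\Lambda^\theta(t|z)),$$
$$\Gamma(H_z(t))=U_z[\theta_0,\theta_1]+z\eta\,\chi(t/\ell),\tag{8}$$
$$h_z^\theta=\exp\{z\beta_\theta+U_z(\theta,\cdot)-g_\theta(H_z)\},\qquad c_z^\theta=H_z'-h_z^\theta .$$
The last term of (8) is read as zero when $\eta=0$. We have $H_z(0)=0$, and (3) holds with latent cumulative hazard $\Lambda^\theta$. By (8),
$$(\log h_z^\theta)[\theta_0,\theta_1]=z\eta\,\{1-\chi(t/\ell)\}.\tag{9}$$
This gives (7) directly if $\theta_0<\theta_1$, and by Taylor's formula in $\theta$ if $\theta_0=\theta_1$. It remains to show that $H_z$ is well defined and that the hazards satisfy Definition 1.

*Step 2: the case $\eta=0$.* Write $\rho=e^z$. At $\varepsilon=0$ the right side of (8) equals $\Gamma(\rho t)$, and its derivative in $\varepsilon$ is $v'+\rho v\,g'_{\theta_1}(\rho t)$. Hence $H_z$ is well defined for small $\varepsilon$, and in $C^1[0,1]$,
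$$H_z=\rho t+\varepsilon Y+O(\varepsilon^2),\qquad Y=\frac{v'+\rho v\,g'_{\theta_1}(\rho t)}{\Gamma'(\rho t)}.$$
Since $h_z^{\theta_0}=\rho\exp\{g_{\theta_0}(\rho t)-g_{\theta_0}(H_z)\}$, we obtain
$$c_z^{\theta_0}=\varepsilon\,\{Y'+\rho g'_{\theta_0}(\rho t)Y\}+O(\varepsilon^2).$$
The expression in braces equals $v''/\Gamma'(\rho t)$ plus a combination of $v$ and $v'$ whose coefficients are bounded and free of $k$. Now $v''=ke^{kt}$, whereas $0\le v,v'\le e^{kt}$. For large $k$ the expression is therefore positive on $[0,1]$, for both values of $z$.

Fix such a $k$, and then a small $\varepsilon$. For some $m>0$ we then have $h_z^{\theta_0},c_z^{\theta_0}\ge4m$ on $[0,1]$.

*Step 3: small $\eta>0$.* If $\ell\le1$, the $C^r$ norm of $\eta\chi(t/\ell)$ is $O(\eta\ell^{-r})=O(M^{-r})$. The rest of (8) is smooth in $\eta$. Thus $H_z$ differs from its value in Step 2 by $O(M^{-r}+\eta)$ in $C^r[0,1]$. Fix $M$ large enough that $h_z^{\theta_0},c_z^{\theta_0}\ge2m$ for all small $\eta$.

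By (7), $h_z^\theta,c_z^\theta\ge m$ for $\theta\in\mathcal T$, after reducing $\eta$ and the neighbourhood if necessary. All these hazards are uniformly bounded in $C^{r-1}=C^s$, and $\beta_\theta\in[1/2,2]$. So one constant $K_0$ serves for all the models. $\square$

**Proof of Proposition 2.** Part (i) is Lemma S2 with $\eta=0$, since (7) then makes the two observable laws equal. Part (ii) follows from Lemma S1(ii), applied to the true parameter and any two other points of $\mathcal I(P)$. Under Assumption 2, $\sigma$ is strictly convex or strictly concave in $a$, so a line meets its graph at most twice.

For (iii), choose a smooth function $f$ on $\Theta$ whose zero set is $E$. Put
$$g_\theta(x)=-2\log(1-\theta x/2)+f(\theta)\,x^2e^{-x},\qquad\Psi_\theta(x)=\int_0^xe^{g_\theta}.$$
After multiplying $f$ by a small constant, we have $\partial_\theta g_\theta'>0$ and $g_\theta'\ge-1$. The second inequality says that $u\mapsto\Psi_\theta(-\log u)$ is convex. We therefore have an Archimedean family that satisfies Assumption 1, with $a=\theta$ and $\sigma=2f(\theta)$.

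For $\theta\in E$ we have $\Psi_\theta(x)=x/(1-\theta x/2)$. With $\rho=e^z$ and $H_z=(\rho+1)t$, equation (2) gives
$$\Psi_\theta(\Lambda_\theta(t|z))=\frac{\rho t}{1-\theta(\rho+1)t/2},\qquad\text{so that}\qquad\Lambda_\theta(t|z)=\frac{\rho t}{1-\theta t/2}.$$
This has the PH form, so $E\subset\mathcal I(P)$. As $E$ has at least two points, the line in part (ii) is $\sigma=0$. Hence $\mathcal I(P)\subset E$. $\square$

**Proof of Proposition 3.** We use the standard reduction to testing (Tsybakov, 2009, Chapter 2), adapted to lists. Let $\mathrm{He}^2(P,\tilde P)=\int(\sqrt{dP}-\sqrt{d\tilde P})^2$. The total variation distance satisfies $\mathrm{TV}(P^n,\tilde P^n)\le\sqrt n\,\mathrm{He}(P,\tilde P)$.

Suppose two laws share $H_z$, their hazards $h_z,\tilde h_z$ are bounded above, and $c_z,\tilde c_z$ are bounded below. Then $c_z-\tilde c_z=\tilde h_z-h_z$, and survival to the end of follow-up has the same probability under both laws. Comparing the sub-densities gives
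$$\mathrm{He}^2(P,\tilde P)\lesssim\max_z\int\pi(t|z)\,(\log h_z-\log\tilde h_z)^2\,dt.\tag{10}$$

Next suppose that $L+1$ models have targets $\nu_0,\dots,\nu_L$ at mutual distance at least $2d$, and that $\mathrm{TV}(P_j^n,P_0^n)\le1/(2L+2)$ for all $j$. Let $E_j$ be the event that every entry of a list of length $L$ is at distance at least $d$ from $\nu_j$. One of the $E_j$ always occurs, so $P_0^n(E_j)\ge1/(L+1)$ for some $j$. For that $j$ we have $P_j^n(E_j)\ge1/(2L+2)$. Hence
$$\mathcal R_n^L(\nu)\ge d/(2L+2).\tag{11}$$
Below, $\zeta>0$ is a constant chosen small enough to meet the total variation condition.

*One estimate.* Apply Lemma S2 with $\theta_0<\theta_1$. For $\eta=0$ the two laws coincide, while $\theta$ and $S(t|z)$ differ by (6). This gives the bounds of order one.

For $\eta>0$, (7) and (10) give $\mathrm{He}^2\lesssim\eta^{2+1/r}$, and the two coefficients differ by $\eta(\theta_1-\theta_0)$. Taking $\eta=\zeta n^{-r/(2r+1)}$ in (11) gives the bound for $\beta$.

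*Lists.* Apply Lemma S2 with $\theta_1=\theta_0$ in the interior of $\Theta$. Use the parameters $\theta_0-j\Delta$, $j=0,\dots,L$, with
$$\Delta=\zeta n^{-1/4},\qquad\eta=n^{-r/(4r+2)}.$$
By (7) and (10),
$$\mathrm{He}^2(P_j,P_0)\lesssim\Delta^2\eta^{2+1/r}+\Delta^4=(\zeta^2+\zeta^4)/n,$$
with a constant that depends on $L$. By (6), the values of $\theta$ and of $S(t|z)$ are separated by a constant multiple of $\Delta$. The values of $\beta$ are separated by $\Delta\eta=\zeta n^{-(4r+1)/(8r+4)}$. Now (11) gives the last column of Table 1. $\square$

**Proof of Proposition 4.** (i) Take interior points $0<\theta_0\le\theta_1$ of $\Theta$, and keep $\beta_\theta$, $\chi$ and $\ell$ from Lemma S2. Combine that construction with the proof of Proposition 1(i) by putting, for all $t\ge0$ and $0<\theta\le\theta_1$,
$$G(\theta)=e^{z\beta_\theta}(e^{\theta t}-1),\qquad\Lambda^\theta=G[0,\theta],\qquad H_z=t+G[\theta_0,\theta_1]+z\eta\chi(t/\ell).$$
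Equation (3) gives $\log h_z^\theta=z\beta_\theta+\theta t+G(\theta)-\theta H_z$, so (9) holds.

The function $G$ is convex on $[0,\infty)$, because it is a product of non-negative, non-decreasing convex functions. As before, this implies $h_z^\theta\le e^{z\beta_\theta}\le e^{z\beta_{\theta_1}}$. Also
$$H_z'\ge1+(\theta e^{z\beta_\theta+\theta t})[\theta_0,\theta_1]\ge1+e^{z\beta_{\theta_1}}.$$
Hence $c_z^\theta\ge1$, the margins are proper, and Assumption 3 holds. On $[0,1]$ the models lie in $\mathcal M_s(K)$ for large $K$, uniformly in small $\eta$.

The bound (7) now holds for all $t$ if its quadratic term is multiplied by $(1+t)^2e^{\theta_0t}$, which bounds $G''$ for $0<\theta\le\theta_0$ up to a constant. The square of this factor is integrable against $\pi(t|z)\le\exp\{-(e^{\theta_0t}-1)/\theta_0\}$. So (10) gives the same Hellinger bounds, and the rest of the proof of Proposition 3 applies. For $L=1$, the two given values are the $\theta_0<\theta_1$ chosen here.

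(ii) In the given model, $h_z=\rho h_0$ with $\rho=e^{z\beta}$, and $H_z=\rho A_0+B_0$. Keep $H_z$ and $\beta$, and use the baseline $\bar\Lambda^\theta(t)=\int_0^te^{\theta B_0}dA_0$. By (3),
$$h_z^\theta=\rho h_0\exp\{\theta B_0+\theta\rho\bar\Lambda^\theta-\theta H_z\}=h_z\exp\{\theta\rho(\bar\Lambda^\theta-A_0)\}=h_z\{1+O(\theta^2)\}.$$
For small $\theta$ this model lies in $\mathcal M_0(2K)$. By (10), the total variation distance between the two samples is $O(\sqrt n\,\theta^2)$. This distance bounds the difference between the two rejection probabilities. $\square$

**Proof of Lemma 2.** Suppose the left side tends to zero along a sequence of models and nodes. Pass to a subsequence along which $\theta_0,\theta_1,\theta_2$ and $\beta$ converge, and the four hazards converge weak-$*$ in $L^\infty[0,1]$. The limiting hazards take values in $[1/K,K]$, and the functions $H_z$ converge uniformly.

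For $i=0,1,2$, the integrals $\int_0^t\partial_\theta^i\Psi_\theta'(H_z)h_z$ then converge at each $(\theta,t)$. They are uniformly Lipschitz, so they converge uniformly. By (2), so do $\Lambda_\theta(t|z)$ and its first two $\theta$-derivatives.

It follows that the limiting model belongs to $\mathcal M_0(K)$. Divided differences are weighted integrals of derivatives, so this model satisfies $D[\theta_0,\theta_1]=D[\theta_0,\theta_1,\theta_2]=0$. By Lemma S1(ii) and the mean value theorem for divided differences, $d^2\sigma/da^2$ vanishes somewhere. This contradicts Assumption 2. $\square$

**Proof of Proposition 5.** *Step 1: the CGE.* Let $e_n(b)$ be the supremum of $|\hat\Lambda_\theta(t|z)-\Lambda_\theta(t|z)|$ over $\theta\in\Theta$, $z\in\{0,1\}$ and $t\le b$. We claim that
$$E\,e_n(b)\lesssim\sqrt{b/n},\qquad0<b\le1.\tag{12}$$
We have $dA_z=e^{H_z}dF_z$, and $\Psi_\theta'(x)e^x$ is bounded and Lipschitz on $[0,2K]$, uniformly in $\theta$. In the integral defining $\hat\Lambda_\theta$, first replace $\hat H_z$ by $H_z$. Then replace $\hat F_z$ by $F_z$, integrating the difference by parts. As $\Psi_\theta^{-1}$ is uniformly Lipschitz on $[0,\Psi_\theta(2K)]$, we get
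$$e_n(b)\lesssim\max_z\sup_{t\le b}\{|\hat\pi(t|z)-\pi(t|z)|+|\hat F_z(t)-F_z(t)|\}.$$

Condition on the group size $n_z\ge1$, and let $F$ be either $F_z$ or $1-\pi(\cdot|z)$. The process $(\hat F-F)/(1-F)$ is a martingale on $[0,1]$, with $1-F\ge e^{-2K}$ and $F(b)\le2Kb$. Doob's inequality bounds the expected supremum by a constant times $\sqrt{b/(n_z+1)}$. This bound is trivial for $n_z=0$. Since $E(n_z+1)^{-1}\lesssim1/n$, (12) follows.

*Step 2: $\theta$ and $S$.* Let $e=\sup_\theta\|\hat D(\theta)-D(\theta)\|$, so that $e\lesssim e_n(1)$. Let $d=\min_j|\hat\theta_j-\theta_0|$, and suppose that $d\ge n^{-1/4}$.

Then $\theta_0$ is feasible in both minimisations, so $\|D(\hat\theta_j)\|\le2e$ for $j=1,2$. Since $D(\theta_0)=0$ and $|\hat\theta_1-\hat\theta_2|\ge n^{-1/4}$,
$$\|D[\theta_0,\hat\theta_j]\|\le\frac{2e}{d},\qquad\|D[\theta_0,\hat\theta_1,\hat\theta_2]\|\le\frac{4e\,n^{1/4}}{d}.$$
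Under Assumption 2, Lemma 2 gives $d\le6e\,n^{1/4}/\gamma$. So $d\le n^{-1/4}+6e\,n^{1/4}/\gamma$ in all cases, and (12) gives $Ed\lesssim n^{-1/4}$.

As $\partial_\theta\Lambda_\theta$ is uniformly bounded, $|\hat S_j-S|\lesssim e_n(1)+|\hat\theta_j-\theta_0|$. This proves the first claim of (ii).

*Step 3: $\beta$.* By (3), with $Q$ as in Lemma S1,
$$w_\theta(t):=\frac{\lambda_\theta(t|1)}{\lambda_\theta(t|0)}=e^\beta\exp\{Q(\theta,t)-Q(\theta_0,t)\}.$$
On $\mathcal M_s(K)$, the functions $H_z$, the integrals in (2) and their $\theta$-derivatives have $r$ uniformly bounded weak derivatives in $t$. The same is therefore true of $\partial_\theta Q$. Hence
$$w_\theta(0)=e^\beta,\qquad\|\partial_t^rw_\theta\|_\infty\lesssim|\theta-\theta_0| .$$
On $[0,b]$, Taylor's formula gives $w_\theta(t)=p(t/b)^\top\xi+O(|\theta-\theta_0|b^r)$, where the first coordinate of $\xi$ is $e^\beta$.

Let $J_\theta$ and $N_\theta$ be the population versions of $\hat J_\theta$ and $\hat N_\theta$. Since $\lambda_\theta\asymp1$, the vector $N_\theta$ is bounded and the eigenvalues of $J_\theta$ are bounded above and away from zero. Thus
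$$J_\theta^{-1}N_\theta=\xi+O(|\theta-\theta_0|b^r).$$
Integration by parts gives $\|\hat J_\theta-J_\theta\|+\|\hat N_\theta-N_\theta\|\lesssim e_n(b)/b$. When $e_n(b)/b$ is below a small constant, it follows that
$$|\hat\beta_b(\theta)-\beta|\lesssim|\theta-\theta_0|\,b^r+e_n(b)/b\qquad\text{for all }\theta\in\Theta.\tag{13}$$
Otherwise (13) holds because its left side is at most $2K$.

For fixed $\theta$, (12) and (13) bound the risk by a constant times $b^r+(nb)^{-1/2}$. The choice $b=n^{-1/(2r+1)}$ proves (i).

At the $\hat\theta_j$ nearest to $\theta_0$, Step 2 improves this bound to $n^{-1/4}b^r+(nb)^{-1/2}$. For $b=n^{-1/(4r+2)}$ both terms equal $n^{-(4r+1)/(8r+4)}$, which completes (ii).

*Step 4: part (iii).* By Lemma S1(i), $D[\theta_0,\theta]\ne0$ for every $\theta\in\Theta$, including $\theta=\theta_0$. By continuity and compactness, $\|D(\theta)\|\ge\gamma_P|\theta-\theta_0|$ for some $\gamma_P>0$. Hence $\mathcal I(P)=\{\theta_0\}$ and $|\hat\theta_1-\theta_0|\le2e/\gamma_P$. The claim follows from (12). $\square$
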